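\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Correct Samples Force Compatibility\\ in Flow Matching on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the plane, we give a flow matching objective that learns the wrong velocity field and still generates every compactly supported distribution from a Gaussian base.
Existing criteria for choosing a loss test the velocity, so they do not decide which objectives produce correct samples.
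We prove that, on any complete Riemannian manifold of dimension at least two, a smooth nondegenerate objective produces correct samples for all base and data distributions if and only if it is \emph{compatible}, meaning that it learns the conditional mean velocity.
The coupling is independent, the loss may depend on time and position, and the network may have any number of outputs.
Likelihoods parameterized by the velocity are thereby forced to be exponential families.
We then fix the base and study endpoint prediction.
On every closed manifold and for every smooth positive base, every nondegenerate endpoint loss that is smooth off the cut locus generates some smooth positive density incorrectly.
In Euclidean space with a Gaussian base, and under a stability condition that covers the pseudo-Huber losses, an endpoint loss is correct on all three-point distributions if and only if it is a Bregman divergence.
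\end{abstract}

\section{Introduction}

Flow matching \citep{lipman,albergo,liu23} joins base samples to data samples by simple paths, fits a velocity field to these paths, and samples by integrating the field.
With squared error, the fitted field is the conditional mean of the path velocities, and its flow carries the base to the data.
Riemannian flow matching (RFM) does the same with geodesics \citep{chen}.

Other losses are in wide use.
They include robust and perceptual losses \citep{lee}, negative log-likelihoods of endpoint models \citep{eijkelboom}, and the squared geodesic distance between predicted and true endpoints, which defines Riemannian Gaussian variational flow matching \citep[RG-VFM;][]{zaghen}.
\citet{ng} call an objective \emph{compatible} when its population optimum is the conditional mean velocity.
They show that RG-VFM is incompatible, and they put compatibility forward as the least that a correct objective must satisfy.

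Whether it really is required is a separate question.
Many velocity fields transport a given base to given data.
An error may leave the density unchanged at every time, or it may be undone later in the flow.
The known characterizations of valid losses \citep{banerjee,holderrieth,ng} take the conditional mean as the target from the outset, so they cannot rule out such cancellation.
We require only that the final samples be correct.
Our contributions, summarized in Table~\ref{tab:results}, are:
\begin{itemize}
\item Correct samples for all base and data distributions force compatibility, on every complete manifold of dimension at least two (Theorem~\ref{thm:main}). An example shows that no such statement holds for a single base.
\item Among likelihoods parameterized by the velocity, the exponential family form proposed by \citet{ng} is the only correct one (Corollary~\ref{cor:exp}). RG-VFM produces wrong samples inside any region with curvature, however small (Corollary~\ref{cor:flat}).
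\item On a closed manifold, endpoint prediction cannot be repaired by a better endpoint loss, a time schedule, or a different smooth positive base (Theorem~\ref{thm:closed}). This covers the circle, flat tori, spheres and rotation groups with the uniform base.
\item With the standard Gaussian base, an endpoint loss that is not a Bregman divergence already fails on data with at most three atoms (Theorem~\ref{thm:gauss}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Which objectives produce correct samples for all data? Each row is subject to the regularity assumptions of its theorem.}\label{tab:results}
\begin{tabular}{lllll}
\toprule
Space & Base & Class of objectives & Correct members & Result\\
\midrule
complete, $d\ge2$ & varying & any loss and decoder & the compatible ones & Theorem~\ref{thm:main}\\
closed, $d\ge1$ & fixed, positive & endpoint losses & none & Theorem~\ref{thm:closed}\\
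$\R^d$, $d\ge1$ & Gaussian & endpoint losses & Bregman divergences & Theorem~\ref{thm:gauss}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Conditional paths.}
Let $\M$ be a complete connected Riemannian manifold of dimension $d$.
Let $\G\subset\M\times\M$ be the open, full-measure set of pairs that are not cut points of each other.
We identify a pair in $\G$ with its minimizing geodesic $\sigma\colon[0,1]\to\M$.
The feasible velocities at $(t,x)$ form the open star-shaped set
\[
\Omega_{t,x}=\{\dot\sigma_t:\sigma\in\G,\ \sigma_t=x\}\subset T_x\M,
\]
and $\Omega$ denotes the open set of feasible triples $(t,x,u)$.

Draw $x_0\sim p_0$ and $x_1\sim p_1$ independently and let $x_t$ be the geodesic between them.
By Liouville's theorem, when $p_0$ and $p_1$ are densities, $(x_t,\dot x_t)$ has density
\begin{equation}\label{eq:f}
f(t,x,u)=\mathbf 1_\Omega\,p_0(\sigma_0)\,p_1(\sigma_1)\,J,\qquad J=\lvert\det \mathrm d\exp_{\sigma_1}(-\dot\sigma_1)\rvert,
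\end{equation}
where $\sigma$ is the geodesic with $(\sigma_t,\dot\sigma_t)=(x,u)$.
Write $p_t(x)=\int f\dd u$ and $U=\{(t,x):p_t(x)>0\}$.
On $U$, the \emph{posterior} $\pi_{t,x}$ is the conditional law of $\dot x_t$ given $x_t=x$.
Its mean $\bar u(t,x)$ is the marginal velocity.

\paragraph{Objectives.}
At $(t,x)$ the network outputs a finite-dimensional parameter $\theta$, formally a point of an open subset of a vector bundle over $[0,1]\times\M$.
An \emph{objective} consists of a loss $\ell(t,x,u,\theta)$ and a decoder $D(t,x,\theta)\in T_x\M$.
Since $(t,x,u)$ determines both endpoints, this includes velocity, endpoint and noise prediction.
As in \citet{ng}, data and capacity are unlimited, so the fit at $(t,x)$ depends only on the posterior there.
We call the objective \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] The functions $\ell$ and $D$ are smooth.
\item[(R2)] For each compactly supported probability measure $\pi$ on $\Omega_{t,x}$, training returns a critical point $\theta(t,x,\pi)$ of $\int\ell\dd\pi$ with invertible Hessian $H$. This point is continuous in $(t,x,\pi)$ under weak convergence with supports in a compact subset of $\Omega$.
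\item[(R3)] The decoded velocity $F(t,x,\pi)=D(t,x,\theta(t,x,\pi))$ satisfies $F(t,x,\delta_u)=u$.
\end{enumerate}
Condition (R2) allows local as well as global minima.
Condition (R3) says that an unambiguous target is reproduced.
The learned field is $v(t,x)=F(t,x,\pi_{t,x})$, and the objective is \emph{compatible} if $F(t,x,\pi)=\int u\dd\pi$ for all $(t,x,\pi)$.

\paragraph{Correct samples.}
Training says nothing about the field outside $U$, so we allow the sampler to do anything there.
A \emph{sample path} is a continuous curve $\gamma\colon[0,1]\to\M$ that is locally absolutely continuous and satisfies $\dot\gamma_t=v(t,\gamma_t)$ almost everywhere on $\{t\in(0,1):(t,\gamma_t)\in U\}$.
An objective is \emph{exact for $(p_0,p_1)$} if some random sample path has $\gamma_0\sim p_0$ and $\gamma_1\sim p_1$.
Nothing is asked of the intermediate distributions, and solutions need not be unique.

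The marginal velocity is exact whenever $\E\dist(x_0,x_1)^2<\infty$.
This follows, after an isometric embedding, from the superposition principle: a weakly continuous curve of probability measures that solves the continuity equation with finite kinetic energy is the family of marginals of a random integral curve \citep[Theorem~8.2.1]{ags}.

\section{Necessity of compatibility}

\subsection{A motivating example: incompatibility without sampling error}\label{sec:example}

Take $\M=\R^2$ and $p_0=\mathcal N(0,I)$.
Let $Q$ be rotation by a right angle and let $\psi\in C_c^\infty(0,1)$ be nonzero.
Consider
\begin{equation}\label{eq:example}
F(t,x,\pi)=\bar u+\psi(t)\,Q\int|u-\bar u|^2(x-tu)\dd\pi(u),\qquad \bar u=\int u\dd\pi .
\end{equation}
A network can learn the moments of $u$ up to order three by least squares and decode them by \eqref{eq:example}.
This objective is regular and incompatible.

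Nevertheless, it is exact for every compactly supported $p_1$.
Let bars denote conditional means given $x_t=x$, and let $S(t,x)=\E[|x_1-\bar x_1|^2\mid x_t=x]$.
Differentiating the Gaussian kernel gives
\[
\nabla\log p_t=-\frac{\bar x_0}{1-t},\qquad
\nabla S=\frac{t}{(1-t)^2}\,\E\bigl[|x_1-\bar x_1|^2(x_1-\bar x_1)\mid x_t=x\bigr].
\]
Substituting $x_0=x-tu$ and $x_1=x+(1-t)u$, we find
\[
p_t\,(v-\bar u)=-\frac{\psi(t)}{1-t}\,Q\nabla(p_tS).
\]
The right side is divergence-free and $v$ grows at most linearly, so the flow of $v$ has marginals $p_t$.
By scaling $\psi$, we can make the velocity error as large as we like at no cost to the samples.

\subsection{The condition for correct samples}

The cancellation above is tailored to one base.
Our main result is that no cancellation of any kind works for all bases.
Call $(p_0,p_1)$ \emph{admissible} if both are smooth compactly supported densities and $\supp p_0\times\supp p_1\subset\G$.
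The learned field is then smooth on $U$.
An \emph{interior trajectory} is an integral curve whose graph stays in $U$ for all $t\in[0,1]$.

\begin{theorem}\label{thm:main}
Let $d\ge2$. A regular objective is exact for every admissible pair if and only if it is compatible.
If it is incompatible, some admissible pair has an interior trajectory near whose endpoint the generated density differs from $p_1$.
The same holds with $\M$ replaced by a strongly convex open subset.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The failure is thus a wrong density on an open set, reached by a smooth flow.
It does not come from singular data, the cut locus, or the behaviour of the network off the training support.

To describe the proof, define the influence function
\begin{equation}\label{eq:I}
I(t,x,\pi;u)=\frac{\mathrm d}{\mathrm dr}\Big|_{r=0}F\Bigl(t,x,\frac{\pi+r\delta_u}{1+r}\Bigr)=-\partial_\theta D\,H^{-1}\nabla_\theta\ell(t,x,u,\theta).
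\end{equation}
The difficulty is that, under independent coupling, changing the base or the data changes the field at all times at once.
We isolate one time by adding a small narrow bump to each.
Paths from a bump to the old distribution fan out and have a bounded effect.
Paths from bump to bump follow a single geodesic, and their effect on the generated density is concentrated on a curve.
Exactness forces this singular effect to vanish by itself, which makes $I$ parallel to $u-F$.

We then show that every posterior is a limit of posteriors met by interior trajectories, so the parallelism holds everywhere.
By plane geometry, $F$ must be a weighted mean.
Finally, the weights are conserved along geodesics up to a common factor, and the densities prescribed at $t=0$ and $t=1$ make them constant.

\subsection{Consequences for likelihood models}

\begin{corollary}\label{cor:exp}
Let $d\ge2$ and consider a regular objective whose output is the velocity $v$ and whose loss is $-\log q_{t,x}(u\mid v)$.
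If it is exact for every admissible pair, then there are functions $c,\eta,A$ such that
\[
q_{t,x}(u\mid v)=c_{t,x}(u)\exp\bigl(\langle\eta_{t,x}(v),u\rangle-A_{t,x}(v)\bigr)\qquad\text{for all }u,v\in\Omega_{t,x}.
\]
\end{corollary}

\begin{corollary}\label{cor:flat}
Let $d\ge2$. If RG-VFM is exact for all admissible pairs supported in an open set $N\subset\M$, then the curvature vanishes on $N$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor} for both.\end{proof}

\citet{ng} chose the conditional velocity as sufficient statistic in order to obtain compatibility.
Corollary~\ref{cor:exp} derives this choice from the correctness of the samples.

\section{Endpoint prediction with a fixed base}

In practice the base is chosen once.
The example of Section~\ref{sec:example} then shows that the class of objectives has to be restricted.
We consider networks that predict an endpoint $m$ from the posterior law of $x_1$, by a criterion that does not otherwise involve $x_t$, and that sample with
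\begin{equation}\label{eq:decode}
v(t,x)=\frac{\log_x m(t,x)}{1-t}.
\end{equation}

\subsection{Closed manifolds}

Let $\M$ be closed, that is, compact without boundary.
An \emph{endpoint loss} is a continuous function $\ell_t(m,y)$ on $[0,1]\times\M^2$, smooth on $[0,1]\times\G$, such that $m=y$ is the unique minimizer of $\ell_t(\cdot,y)$ and the Hessian $H_t(y)$ there is positive definite.
The prediction $m(t,x)$ is any minimizer of $\E[\ell_t(m,x_1)\mid x_t=x]$, and \eqref{eq:decode} may use any branch of the logarithm.
Positive time weights do not change the minimizers and can be divided out.
RG-VFM is the case $\ell_t=\dist^2$.

\begin{theorem}\label{thm:closed}
Let $\M$ be closed, of any dimension $d\ge1$.
For every endpoint loss and every smooth positive density $p_0$, there is a smooth positive density $p_1$ such that the objective is not exact for $(p_0,p_1)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:closed}.\end{proof}

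The data in the proof have a dominant mode and a rare mode almost a diameter apart.
The rare mode must draw its share of mass from everywhere in the base, including the point farthest from it.
Near that point the true paths to the rare mode leave in different directions.
An endpoint loss displaces the prediction in a single direction there, and this cannot thin out the density on all sides.

\subsection{Euclidean space with a Gaussian base}

Let $\M=\R^d$ and $p_0=\mathcal N(0,I)$, and take the data to be finitely supported.
A \emph{predictor} assigns an endpoint $T_t(\mu)\in\R^d$, continuous in $t\in[0,1)$, to each finitely supported posterior $\mu$ of $x_1$.
We call it \emph{stable} if for every compact $K$ there are $C,N$ such that
\begin{equation}\label{eq:stable}
|T_t(\mu)-T_t(\mu')|\le\frac{C\,W_1(\mu,\mu')}{(1-t)^N},\qquad |T_t(\mu)-a|\le C\max_{y\in\supp\mu}|y-a|,
\end{equation}
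for all $\mu,\mu'$ supported in $K$ and all $a\in K$.
For example, the pseudo-Huber loss on the endpoint, velocity or noise residual gives a stable predictor.
Its minimizer lies in the convex hull of the support, and its condition number on $K$ is polynomially bounded in $1/(1-t)$.

\begin{theorem}\label{thm:gauss}
Let $T$ be a stable predictor on $\R^d$, $d\ge1$.
\begin{enumerate}
\item[(a)] Suppose $T_t(\mu)$ minimizes $\int\ell_t(m,y)\dd\mu(y)$, where $\ell$ is smooth and its Hessian $H_t(y)$ in $m$ at $m=y$ is positive definite.
Then $T$ is exact for all data with at most three atoms if and only if, for every $t\in[0,1)$, there is a strictly convex $\Psi_t$ with
\[
\ell_t(m,y)=\Psi_t(y)-\Psi_t(m)-\langle\nabla\Psi_t(m),y-m\rangle+\ell_t(y,y).
\]
\item[(b)] Suppose instead that $T$ does not depend on $t$. Then it is exact for all finitely supported data if and only if $T(\mu)$ is always the mean of $\mu$.
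\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

Part (b) assumes no loss function.
It applies, for instance, to the mean of a fitted variational family with any number of parameters, provided the fit is stable.

\section{Limitations}

Theorem~\ref{thm:main} uses the fact that a curve has zero volume, and we leave its one-dimensional case open.
Theorems~\ref{thm:closed} and~\ref{thm:gauss} do cover endpoint prediction on the circle and the line.
Nonsmooth losses such as the absolute error are outside our assumptions, as are stochastic samplers and non-geodesic paths.
On noncompact curved manifolds we obtain failure for some base, but not for a prescribed one.
All results concern population optima and assert that a failing distribution exists.
They do not bound the bias on a given dataset, where an incompatible loss may still do better at finite capacity.

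\section{Related Work}

The closest work is that of \citet{ng}, who define compatibility, characterize it through the score of the likelihood, and bound the velocity error.
For RG-VFM on the circle they prove a velocity error and measure sample quality experimentally.
Theorem~\ref{thm:main} establishes the necessity that motivates their definition, and Theorem~\ref{thm:closed} proves a sampling error for all endpoint losses on all closed manifolds.

That Bregman divergences are the losses minimized by the mean is classical \citep{savage,banerjee}, and the last steps of Corollary~\ref{cor:exp} and Theorem~\ref{thm:gauss}(a) repeat that argument.
\citet{holderrieth} use it to characterize the losses whose conditional and marginal objectives have the same gradient; see also \citet{billera} and \citet{leghettas}.
On the other side, \citet{liu22}, \citet{horvat} and \citet{khelifa} study field errors that leave the marginals unchanged.
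Our example is an error of this kind that arises from a single objective.
\citet{bien} study the distributional bias caused by physical residual penalties.

Two tools in the proof of Theorem~\ref{thm:main} come from inverse problems.
One is higher-order linearization \citep{klu}, applied to kinetic equations by \citet{lai} and \citet{balehowsky}.
The other is the separation of a response into parts of different singularity \citep{choulli}.
The step from collinearity to weighted means is close to a representation theorem of \citet{billot}.
Topological obstructions to continuous means go back to \citet{eckmann}.
They do not yield Theorem~\ref{thm:closed}, where the prediction may be discontinuous.

\section{Conclusion}

In dimension at least two, a regular objective that works for every base and every dataset must learn the conditional mean velocity.
Compatibility, which can be checked from the loss at each point separately, is therefore equivalent to the correctness of the whole sampler.
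With a fixed base other correct objectives exist, but endpoint losses supply none on closed manifolds, and only Bregman divergences in the Gaussian case.

\appendix
\section*{Appendix}

\paragraph{Organization of the appendix.}
Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and its corollaries.
Appendices~\ref{app:closed} and~\ref{app:gauss} prove the two results for a fixed base.
The constants $C,c>0$ in estimates may change from line to line.

We use one elementary fact twice.
Let $\eta$ be a smooth arc, properly embedded in an open set $B$, and let $Z$ be a continuous vector field along it. Then
\begin{equation}\label{eq:arc}
\int\langle\nabla\phi(\eta_t),Z_t\rangle\dd t=0\ \text{ for all }\phi\in C_c^\infty(B)
\quad\Longrightarrow\quad Z=\kappa\dot\eta\ \text{ for a constant }\kappa,
\end{equation}
and $\kappa=0$ if the arc has an endpoint in $B$.
Indeed, test functions that vanish on the arc show that $Z$ is tangent, and the rest is integration by parts in $t$.

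\section{Proof of the necessity of compatibility}\label{app:main}

Compatible objectives are exact by Section~\ref{sec:prelim}.
For the converse, let $\gamma$ be an interior trajectory of an admissible pair.
The flow $\Phi_t$ of $v$ is defined on a small ball $B$ about $\gamma_0$, and its trajectories fill a \emph{tube} in $U$.
On the tube, let $\hat p_t$ be the density of $p_0$ pushed forward by $\Phi_t$, and put $h=\hat p_t/p_t$.
By ODE uniqueness, any sample path that starts in $B$ or ends in $\Phi_1(B)$ is a trajectory of the tube.
Thus $\hat p_1$ is the generated density on $\Phi_1(B)$, and exactness for all admissible pairs implies
\begin{equation}\tag{H}
h(1,\gamma_1)=1\quad\text{for every interior trajectory of every admissible pair.}
\end{equation}
We assume (H) and prove compatibility, which gives the first two assertions of the theorem.
Every construction stays near geodesics joining points of the space under consideration, so the proof applies unchanged to a strongly convex open subset.

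We say that two curves \emph{meet} if they are at the same point at the same time.
We apply $F$ and $I$ to finite positive measures by normalizing them, and we omit $(t,x)$ when it is fixed.

\subsection{A geodesic crossing a trajectory}

\begin{lemma}\label{lem:cross}
Let $\gamma$ be an interior trajectory of an admissible pair and let $0<\tau<1$.
Let $\sigma\in\G$ satisfy $\sigma_\tau=\gamma_\tau$ and
\[
(\supp p_0\cup\{\sigma_0\})\times(\supp p_1\cup\{\sigma_1\})\subset\G .
\]
Unless $\dot\sigma_\tau$ lies in a null set depending only on $\gamma$ and $\tau$, there is a constant $\kappa$ such that, for $t$ near $\tau$,
\begin{equation}\label{eq:cross}
h(t,\sigma_t)\,I(t,\sigma_t,\pi_{t,\sigma_t};\dot\sigma_t)=\kappa\,\bigl(\dot\sigma_t-v(t,\sigma_t)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We exclude the velocity $\dot\gamma_\tau$ and the velocities $\log_{\gamma_\tau}(\gamma_t)/(t-\tau)$ with $t\neq\tau$ and $(\gamma_\tau,\gamma_t)\in\G$.
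They form a null set because $d\ge2$.
Then $\sigma$ meets $\gamma$ only at time $\tau$, and with a different velocity.
Shrink $B$ so that $\sigma_0\notin\bar B$, $\sigma_1\notin\Phi_1(\bar B)$, and $\eta_t=\Phi_t^{-1}(\sigma_t)$ traces a single embedded arc in $B$.

\emph{A mixed variation.}
Let $\alpha,\beta$ be smooth probability densities supported close to $\sigma_0,\sigma_1$.
For densities $q_0,q_1$ define
\[
S[q_0,q_1](t,x,\theta)=\int_{\Omega_{t,x}}\nabla_\theta\ell(t,x,u,\theta)\,q_0(\sigma^u_0)\,q_1(\sigma^u_1)\,J\dd u,
\]
where $\sigma^u$ is the geodesic through $(t,x)$ with velocity $u$.
Near the closed tube, the implicit function theorem solves
\begin{equation}\label{eq:three}
S[p_0,p_1]+aS[\alpha,p_1]+bS[p_0,\beta]+cS[\alpha,\beta]=0
\end{equation}
for $\theta$, smoothly in small $(a,b,c)$.
Let $\Phi^{a,b,c}$ be the flow of the decoded field, and for $z\in B$ put
\[
\mathcal E(a,b,c)(z)=\log\frac{p_1(\Phi_1^{a,b,c}z)\,\lvert\det \mathrm d\Phi_1^{a,b,c}(z)\rvert}{p_0(z)}.
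\]
For $a,b\ge0$ the pair $\bigl(\frac{p_0+a\alpha}{1+a},\frac{p_1+b\beta}{1+b}\bigr)$ is admissible.
By the continuity in (R2), its learned field near the tube is the one given by \eqref{eq:three} with $c=ab$.
Since $\alpha$ vanishes near $\bar B$ and $\beta$ vanishes near $\Phi_1(\bar B)$, (H) gives $\mathcal E(a,b,ab)=\log\frac{1+b}{1+a}$.
Differentiating in $a$ and $b$ yields
\begin{equation}\label{eq:mixed}
\partial_c\mathcal E(0)=-\partial_a\partial_b\mathcal E(0).
\end{equation}

\emph{The right side stays bounded as $\alpha\to\delta_{\sigma_0}$ and $\beta\to\delta_{\sigma_1}$.}
The paths have bounded speed and $\sigma_0\notin\bar B$, so $S[\alpha,p_1]$ vanishes near the tube for $t\le t_0$, with $t_0>0$ fixed.
For $t>0$ and $y$ near $\sigma_0$, the map $y_1\mapsto\exp_y(t\log_yy_1)$ is a diffeomorphism from a neighbourhood of $\supp p_1$ onto its image.
The density $\rho(t,x\mid y)$ of $x_t$ given $x_0=y$ is therefore smooth in $(t,x,y)$, and
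\[
S[\alpha,p_1]=\int\alpha(y)\,\rho(t,x\mid y)\,\nabla_\theta\ell\bigl(t,x,-t^{-1}\log_xy,\theta\bigr)\dd y .
\]
Hence all derivatives of $S[\alpha,p_1]$ are bounded near the tube, uniformly in $\alpha$.
By time reversal the same holds for $S[p_0,\beta]$.
The derivative $\partial_a\partial_b\mathcal E(0)$ is taken at $c=0$ and does not involve $S[\alpha,\beta]$.
Implicit differentiation and the variational equations of the flow therefore bound it uniformly on $B$.

\emph{The left side concentrates on the arc.}
By \eqref{eq:I},
\[
\partial_cv=\frac1{p_t}\int I(t,x,\pi_{t,x};u)\,\alpha(\sigma^u_0)\beta(\sigma^u_1)J\dd u .
\]
Put $Y=\int_0^1(\mathrm d\Phi_t)^{-1}\partial_cv(t,\Phi_t)\dd t$, so that $\partial_c\Phi_1=\mathrm d\Phi_1Y$.
Since $\Phi_1$ carries $p_0$ to $p_1$ on $B$, we have $p_0\,\partial_c\mathcal E(0)=\dv(p_0Y)$.
For $\phi\in C_c^\infty(B)$ and $\phi_t=\phi\circ\Phi_t^{-1}$, it follows that
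\[
-\int\phi\,\partial_c\mathcal E(0)\,p_0=\int_0^1\!\!\int\langle\nabla\phi_t,\partial_cv\rangle\,\hat p_t\dd x\dd t
\ \longrightarrow\ \Lambda(\phi):=\int_0^1\langle\nabla\phi_t,\,hI\rangle(t,\sigma_t,\dot\sigma_t)\dd t .
\]
By \eqref{eq:mixed}, $|\Lambda(\phi)|\le C\|\phi\|_{L^1}$, so $\Lambda$ is a bounded function.
It is supported on the arc $\eta$, which is a null set, and so $\Lambda=0$.
Since $\dot\eta=(\mathrm d\Phi_t)^{-1}(\dot\sigma-v)$, applying \eqref{eq:arc} to $Z=(\mathrm d\Phi_t)^{-1}hI$ gives \eqref{eq:cross}.
\end{proof}

\subsection{Thin beams}

Fix $\sigma\in\G$ and a parallel orthonormal frame along it.
Let $Y_0,Y_1$ be independent, with density proportional to $\exp(-1/(1-|Y|^2))$ on the unit ball.
The \emph{beam of width $\varepsilon$ about $\sigma$} is the pair of laws of $\exp_{\sigma_0}(\varepsilon Y_0)$ and $\exp_{\sigma_1}(\varepsilon Y_1)$.
It is admissible for small $\varepsilon$, and its conditional paths are within $O(\varepsilon)$ of $\sigma$ in $C^1$.

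\begin{lemma}\label{lem:beam}
The density $p_t$ of the beam at $x=\exp_{\sigma_t}(\varepsilon\xi)$ is $\varepsilon^{-d}(k_t(\xi)+O(\varepsilon))$, where $k$ is smooth and $\max k_t=k_t(0)>0$.
For small $\varepsilon$, the trajectory starting at $\sigma_0$ is interior, and it tends to $\sigma$ in $C^1$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
In the coordinate $\xi$, the conditional path is a smooth function of $(t,Y_0,Y_1,\varepsilon)$, including at $\varepsilon=0$.
There it is the Jacobi field $A_tY_0+B_tY_1$.
As $\sigma$ has no conjugate points, $A_t$ is invertible for $t<1$ and $B_t$ for $t>0$.
Changing variables in $Y_0$ or $Y_1$ accordingly shows that the density and flux in $\xi$ are smooth in $(t,\xi,\varepsilon)$.
The limit density $k_t$ is that of a linear image of an even log-concave vector.
It is therefore even and log-concave, and largest at $0$.

By symmetry, the marginal velocity in the coordinate $\xi$ vanishes at $\xi=0$, $\varepsilon=0$.
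It is thus $O(|\xi|+\varepsilon)$ near $\xi=0$.
Each posterior has diameter $O(\varepsilon)$, so replacing it by $\delta_{\bar u}$ changes the gradient of the expected loss by $O(\varepsilon^2)$.
By (R2) and (R3), $v=\bar u+O(\varepsilon^2)$.
Hence the learned flow also satisfies $|\dot\xi|\le C(|\xi|+\varepsilon)$, and the trajectory from $\xi=0$ has $\xi=O(\varepsilon)$ throughout.
\end{proof}

\subsection{Every posterior is radial}

Fix $(\tau,x)$.
Call a compactly supported measure $\mu$ on $\Omega_{\tau,x}$ \emph{radial} if
\[
I(\mu;u)\wedge(u-F(\mu))=0\qquad\text{for all }u\in\Omega_{\tau,x}.
\]
This property passes to limits of $(\tau,x,\mu)$.

\begin{lemma}\label{lem:ray}
Let $V(r)=F(\mu+r\delta_u)-u$ and $V(0)\ne0$.
If $\mu+r\delta_u$ is radial for $0\le r<r^*<\infty$, then $V(r)$ is a positive multiple of $V(0)$ for $0\le r\le r^*$.
\end{lemma}

\begin{proof}
We have $V'(r)=I(\mu+r\delta_u;u)/(|\mu|+r)$, where $|\mu|$ is the total mass, so $V'\wedge V=0$.
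If $V$ is small then $F$ is feasible.
Approaching $F$ from two independent directions shows that the influence function of a radial measure vanishes at $F$.
Since $I$ is smooth in its last argument, $|V'|\le C|V|$.
Thus $V'$ is a bounded scalar multiple of $V$.
\end{proof}

The next lemma builds a prescribed posterior by sending very thin beams across a wider one.
Its hypothesis prevents the trajectory from being carried away by one of them.

\begin{lemma}\label{lem:reach}
Let $0<\tau<1$, let $u_0,\dots,u_n\in\Omega_{\tau,x}$ be distinct, and let $r_1,\dots,r_n\ge0$.
Suppose that
\begin{equation}\label{eq:pass}
\bigl\langle F(\delta_{u_0}+r\delta_{u_i})-u_i,\ u_0-u_i\bigr\rangle>0\qquad\text{for }1\le i\le n,\ 0\le r\le r_i .
\end{equation}
Then $\mu=\delta_{u_0}+\sum_ir_i\delta_{u_i}$ is radial.
\end{lemma}

\begin{proof}
\emph{General position.}
Let $u_{n+1}$ be the velocity at which radiality is to be tested, and let $\sigma^i$ be the geodesic through $(\tau,x)$ with velocity $u_i$.
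The hypothesis is open and the conclusion is closed, so we may discard a null set of tuples $(u_0,\dots,u_{n+1})$.
Cut loci are null, so we may assume that $\sigma^{ij}:=(\sigma^i_0,\sigma^j_1)\in\G$ for all $i,j$.
For $1\le i\ne j\le n$ we have $\sigma^{ij}_\tau\ne x$, because otherwise $\sigma^{ij}$ would coincide with both $\sigma^i$ and $\sigma^j$.
The velocities $u_0$ for which $\sigma^0$ meets such a $\sigma^{ij}$ then lie on curves, and we discard these too.

\emph{Construction.}
Let $(p_0,p_1)$ be the beam of width $\varepsilon$ about $\sigma^0$, with the interior trajectory $\gamma$ of Lemma~\ref{lem:beam}.
Parallel transport $u_1,\dots,u_{n+1}$ to $\gamma_\tau$ and move their geodesics with them, keeping the notation.
For small $\varepsilon$, all pairs of endpoints remain in $\G$, and the $\sigma^{ij}$ with $1\le i\ne j\le n$ miss $\gamma$.
By $C^1$ convergence, each of $\sigma^1,\dots,\sigma^n$ meets $\gamma$ only at time $\tau$.

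Fix such an $\varepsilon$.
For $1\le i\le n$ let $(\alpha_i,\beta_i)$ be the beam of width $\delta$ about $\sigma^i$, with limit profile $k^i$.
Consider the admissible pair obtained by normalizing
\[
p_0+\delta^{d/2}\sum_i\lambda_i\alpha_i,\qquad p_1+\delta^{d/2}\sum_i\lambda_i\beta_i,\qquad\text{where }\lambda_i\ge0,\quad \lambda_i^2\,k^i_\tau(0)=r_i\,p_\tau(\gamma_\tau).
\]
We expand their product and restrict to a fixed thin tube about $\gamma$.
The terms $\alpha_i\otimes\beta_j$ with $i\ne j$ contribute nothing there.
The terms $\alpha_i\otimes p_1$ and $p_0\otimes\beta_i$ contribute density $O(\delta^{d/2})$, by the bound in the proof of Lemma~\ref{lem:cross}.
The term $\alpha_i\otimes\beta_i$, which we call beam $i$, is supported within $O(\delta)$ of $\sigma^i$.
Outside these beams, the new learned field $v^\delta$ therefore converges uniformly to the old field $v$.
By (R2), it is bounded on the whole tube.

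\emph{The trajectory $\gamma^\delta$ of $v^\delta$ through $(\tau,\gamma_\tau)$ is interior.}
If the tube is thin, the beams enter it only near $(\tau,\gamma_\tau)$.
There, by Lemma~\ref{lem:beam}, the density of beam $i$ relative to $p_t$ exceeds $r_i$ by as little as we like.
At points of this region that lie in no beam other than possibly the $i$th, the posterior is close to the normalization of $\delta_{u_0}+r\delta_{u_i}$ for some $r\in[0,r_i]$.
So \eqref{eq:pass} gives, in normal coordinates at $x$ and at such points,
\[
\frac{\mathrm d}{\mathrm dt}\langle\gamma^\delta_t-\sigma^i_t,\ u_0-u_i\rangle\ge c>0 .
\]
During any time interval in which it enters no other beam, $\gamma^\delta$ thus spends time $O(\delta)$ in beam $i$.

For $|t-\tau|\ge\sqrt\delta$ the beams are at least $c\sqrt\delta$ apart.
A curve of bounded speed can then pass from one beam to a different one only $O(\delta^{-1/2})$ times.
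Hence, while it remains in the tube, $\gamma^\delta$ spends total time $O(\sqrt\delta)$ in the beams.
Gronwall's inequality, applied forwards and backwards from $\tau$, shows that $\gamma^\delta$ never leaves the tube when $\delta$ is small.

\emph{Conclusion.}
Lemma~\ref{lem:cross} applies to $\gamma^\delta$ for almost every velocity near $u_{n+1}$.
By continuity, $I\wedge(u_{n+1}-F)=0$ for the posterior at $(\tau,\gamma_\tau)$.
This posterior tends to the normalization of $\mu$ as $\delta\to0$ and then $\varepsilon\to0$.
\end{proof}

We now remove the hypothesis \eqref{eq:pass}.
For $u_0\ne u_1$ the inner product is positive at $r=0$, by (R3).
Suppose it first vanishes at $r^*$.
Lemma~\ref{lem:reach} with $n=1$ shows that $\delta_{u_0}+r\delta_{u_1}$ is radial for $r<r^*$.
Lemma~\ref{lem:ray} then shows that the inner product is positive at $r^*$, a contradiction.
So \eqref{eq:pass} always holds, and all finitely supported measures are radial.
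By continuity, every compactly supported measure is radial, at every $(\tau,x)\in[0,1]\times\M$.

\subsection{The prediction is a weighted mean}

\begin{lemma}\label{lem:weight}
There is a smooth positive function $w$ on $\Omega$ such that $F(t,x,\pi)=\int wu\dd\pi\big/\!\int w\dd\pi$.
\end{lemma}

\begin{proof}
Fix $(t,x)$.
For $u\ne u'$, Lemma~\ref{lem:ray} applied from each of the two atoms places $F(\delta_u+r\delta_{u'})$ on the open segment between them.
Write
\[
F(\delta_u+r\delta_{u'})=\frac{u+g_{uu'}(r)\,u'}{1+g_{uu'}(r)},\qquad r>0,
\]
where $g_{uu'}$ is positive and continuous.
Let $u_1,u_2,u_3$ be noncollinear.
By Lemma~\ref{lem:ray}, $F(\sum_im_i\delta_{u_i})$ lies on the open ray from each vertex through the prediction for the other two atoms.
Its barycentric coordinates $n_i$ therefore satisfy $n_j/n_i=g_{u_iu_j}(m_j/m_i)$.
Hence
\[
g_{u_1u_2}(r)\,g_{u_2u_3}(r')=g_{u_1u_3}(rr')\qquad\text{for all }r,r'>0 .
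\]
The continuous positive solutions of this Pexider equation are $g_{u_iu_j}(r)=K(u_i,u_j)\,r^p$, with one exponent $p$ for the whole triangle.

By \eqref{eq:I}, $I(\delta_u;u')=g_{uu'}'(0)(u'-u)$.
Differentiating (R3) gives $\partial_{u'}I(\delta_u;u')=\mathrm{Id}$ at $u'=u$.
So $g_{uu'}'(0)$ is finite and nonzero for $u'$ near $u$, and $p=1$ for such pairs.
Every pair is a side of a triangle with one arbitrarily short side, so $p=1$ always.

We now have $I(\delta_u;u')=K(u,u')(u'-u)$.
The function $K$ is continuous with $K(u,u)=1$, and it is smooth in $(t,x,u,u')$ for $u\ne u'$.
The identity $K(u_1,u_2)K(u_2,u_3)=K(u_1,u_3)$ extends to all triples by continuity.
Put $w(u)=K(0,u)$.
This equals $K(u',u)/K(u',0)$ for any $u'$, so it is smooth, and the lemma holds for two atoms.

Suppose it holds for $n-1\ge2$ atoms, and let $G$ be the weighted mean of a measure with $n$ atoms.
For generic atoms and masses, $u_1-G$ and $u_2-G$ are linearly independent.
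By Lemma~\ref{lem:ray} and the induction hypothesis, $F$ lies on the line through $u_1$ and $G$ and on the line through $u_2$ and $G$.
Thus $F=G$.
Continuity extends this to all measures.
\end{proof}

\subsection{The weights are constant}

Write $\bar w=\int w\dd\pi_{t,x}$, so that $I=(w/\bar w)(u-v)$.
Let $X$ denote differentiation along geodesics, $Xw=\frac{\mathrm d}{\mathrm dt}w(t,\sigma_t,\dot\sigma_t)$.
Fix $\sigma^*\in\G$ and a product neighbourhood $N_0\times N_1\subset\G$ of it.
From now on we use only geodesics and beams within $N_0\times N_1$.
These geodesics sweep out an open set $O\subset[0,1]\times\M$, and their velocities at each point of $O$ form a nonempty open set.

Consider the tube about an interior trajectory of a beam.
Lemma~\ref{lem:cross} says that $hw/\bar w$ is locally constant along almost every geodesic through each of its points with $0<t<1$.
By continuity,
\begin{equation}\label{eq:affine}
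X\log w=\partial_tW+\langle\nabla W,u\rangle\quad\text{on the tube},\qquad W=\log(\bar w/h).
\end{equation}
By Lemma~\ref{lem:beam}, such tubes are dense in $O$.
Hence $X\log w$ is affine in $u$ throughout $O$.
It equals $\omega(\partial_t+u)$ for a smooth one-form $\omega$ on $O$, which is determined locally by $d+1$ affinely independent velocities.
Since $\omega=\mathrm dW$ on each tube, $\omega$ is closed.

After shrinking $N_0\times N_1$, we may write $\omega=\mathrm d\Gamma$ on a simply connected neighbourhood of the graph of $\sigma^*$ that contains all our geodesics.
Then $we^{-\Gamma}$ is constant along each geodesic, so
\[
w(t,\sigma_t,\dot\sigma_t)=e^{\Gamma(t,\sigma_t)}\,\chi(\sigma_0,\sigma_1)
\]
for a smooth function $\chi$ that does not depend on the beam.
By \eqref{eq:affine}, $\bar we^{-\Gamma}/h$ is constant on each tube.
Now $h=1$ at $t=0$ by definition, and $h=1$ at $t=1$ by (H).
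Therefore
\[
x\mapsto\int\chi(x,y)\,p_1(y)\dd y\ \text{ is constant near }\gamma_0,\qquad
y\mapsto\int\chi(x,y)\,p_0(x)\dd x\ \text{ is constant near }\gamma_1 .
\]
Differentiate, and let the beam shrink to an arbitrary geodesic of $N_0\times N_1$.
Both partial gradients of $\chi$ vanish there, so $\chi$ is locally constant and $\partial_uw=0$ along $\sigma^*$.
As $\sigma^*$ was arbitrary and $\Omega_{t,x}$ is connected, $w$ does not depend on $u$.
Lemma~\ref{lem:weight} now gives compatibility, and Theorem~\ref{thm:main} is proved.\qed

\subsection{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Theorem~\ref{thm:main} gives $I(\delta_v;u)=u-v$.
By \eqref{eq:I}, $\nabla_v\ell(u,v)=H(v)(v-u)$, where $H(v)$ is the Hessian for $\pi=\delta_v$.
This is affine in $u$.
Integrating along the segment from $0$ to $v$ shows that $\ell(u,v)-\ell(u,0)$ is affine in $u$, which is the claim.
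\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
Take a sufficiently small strongly convex ball in $N$.
Measures on it have a unique Fr\'echet mean, which lies in the ball and is nondegenerate \citep{afsari}.
With the output $\theta=\log_x(m)/(1-t)$, the RG-VFM loss is proportional to
\[
(1-t)^{-2}\dist\bigl(\exp_x((1-t)\theta),\exp_x((1-t)u)\bigr)^2 .
\]
This extends smoothly to $|\theta-u|^2$ at $t=1$, so the objective is regular on the ball.
By Theorem~\ref{thm:main} it is compatible there.

At $t=0$, compatibility gives $\log_xm=\frac12(\log_xy+\log_xy')$ for all $x,y,y'$ in the ball, where $m$ is the midpoint of $y$ and $y'$.
The function $\frac12\dist(x,y)^2+\frac12\dist(x,y')^2-\dist(x,m)^2$ thus has zero gradient in $x$.
Put $x=\exp_m\xi$, $y=\exp_m\eta$ and $y'=\exp_m(-\eta)$.
The function then equals its value $|\eta|^2$ at $\xi=0$.
Its expansion in normal coordinates is $|\eta|^2-\frac13\langle R(\xi,\eta)\eta,\xi\rangle+O((|\xi|+|\eta|)^5)$, where $R$ is the curvature tensor.
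So all sectional curvatures vanish.
\end{proof}

\section{Proof for closed manifolds}\label{app:closed}

Suppose that the objective is exact for $(p_0,p_1)$ for every smooth positive $p_1$.
Let $R$ be the diameter of $\M$, and take $r_0>0$ with $8r_0$ less than the injectivity radius.
Choose $x^*,y$ at distance $R$, and a point $a$ with $(a,y)\in\G$ and $\dist(a,x^*)<r_0/2$.
We use normal coordinates at $a$, in which $\log_xa=-x$.

Let $Z=\log_ax_0$ with $x_0\sim p_0$.
It is bounded, and its Lebesgue density $\tilde p_0$ is continuous and positive on $B(0,r_0)$.
Fix $\phi\in C_c^\infty(B(0,r_0))$.
Rescaled copies of $\phi$ are extended by zero outside the chart.

Let $\varrho$ be a smooth function that equals $\dist(a,\cdot)^2$ near $a$ and is positive away from $a$.
Let $\beta$ be a smooth density supported close to $y$.
We take the data
\[
p_1=(1-\varepsilon)\chi_\Delta+\varepsilon\beta,\qquad\chi_\Delta\propto\exp\bigl(-\varrho/(2\Delta^2)\bigr),
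\]
and let $\gamma$ be a random sample path from $p_0$ to $p_1$.
Fix $t_1\in(\frac12,1)$ with $(1-t_1)R<r_0$.
For $t\ge t_1$ and $|x|\le2r_0$, the posterior of $x_1$ is supported within $3r_0$ of $a$ and does not involve $\beta$.

A proper subsegment of a minimizing geodesic lies in $\G$, and failing to minimize is an open condition.
Hence $\mathbf 1_\Omega$ is continuous in $(t,x,u)$ at all but one point of each ray of $T_x\M$.
This justifies dominated convergence in \eqref{eq:f} below.

\subsection{Late times}

We claim that, for fixed $\varepsilon$,
\begin{equation}\label{eq:late}
\lim_{\Delta\to0}\E\,\phi\Bigl(\frac{\gamma_{t_1}}{1-t_1}\Bigr)=(1-\varepsilon)\int\phi\,\tilde p_0 .
\end{equation}
Put $\lambda=1-t+\Delta t$, $s=\Delta t/\lambda$ and $\xi=x/\lambda$.
Then $1-t=(1-s)\lambda$ and $\Delta/\lambda=s+\Delta(1-s)$, and the ODE becomes
\begin{equation}\label{eq:rescaled}
\frac{\mathrm d\xi}{\mathrm ds}=\frac\lambda\Delta\bigl(v+(1-\Delta)\xi\bigr).
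\end{equation}

First fix $s_0\in(0,\frac12)$, and let $s\ge s_0$ with $\xi$ bounded.
Then $1-t=O(\Delta)$, and all possible endpoints lie within $(1-t)R$ of $x$.
Any minimizer $m$ tends to $x$, and Taylor expansion of its first-order condition at $x$ gives $v=\bar u+O(1-t)$.
In \eqref{eq:f}, the factor $\mathbf 1_\Omega\,p_0(\sigma_0)J$ tends boundedly to $\tilde p_0(-u)$ for almost every $u$, and $\sigma_1/\Delta\to(\xi+(1-s)u)/s$.
Let $Y\sim\mathcal N(0,I)$ be independent of $Z$.
The right side of \eqref{eq:rescaled} therefore converges, uniformly for $s\in[s_0,1)$ and bounded $\xi$, to
\[
\frac1s\Bigl(\xi-\E\bigl[Z\mid(1-s)Z+sY=\xi\bigr]\Bigr).
\]
This is the marginal velocity of $(1-s)Z+sY$.
It is smooth with linear growth on $[s_0,1]\times\R^d$, so its flow is a diffeomorphism carrying the law of $(1-s_0)Z+s_0Y$ to that of $Y$.

By Gronwall's inequality, every solution of \eqref{eq:rescaled} that lies in a given compact set at $s=s_0$ or at $s=1$ follows this flow up to a uniform error $o(1)$.
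At $s=1$ the law of $\xi$ converges vaguely to $(1-\varepsilon)\mathcal N(0,I)$.
Hence
\begin{equation}\label{eq:s0}
\E\,\phi(\xi_{s_0})\longrightarrow(1-\varepsilon)\,\E\,\phi\bigl((1-s_0)Z+s_0Y\bigr).
\end{equation}

Next let $t\ge t_1$, $s\le\frac12$ and $|\xi|\le r_0$, so that $\Delta\le\lambda\le2(1-t)$.
The density of $x_t$ at $x$ given $x_1=y'$ is at most $C(1-t)^{-d}$.
It is at least $c(1-t)^{-d}$ when $|y'|\le r_0\Delta$, because the required speed is then at most $4r_0$.
Such $y'$ have $\chi_\Delta$-mass bounded below.
So the posterior density of $x_1$ is at most $C\chi_\Delta$, and its mean distance from $a$ is $O(\Delta)$.
Nondegeneracy of the minimum gives $m=O(\Delta)$, and hence $\log_xm=-x+O(\Delta)$.
Substituting in \eqref{eq:rescaled}, we obtain $\mathrm d\xi/\mathrm ds=-\xi/(1-s)+O(1)$.

Consequently $\phi(\xi)$ changes by at most $Cs_0$ between $t=t_1$ and $s=s_0$, with $C$ independent of $s_0$ and $\Delta$.
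At $t=t_1$ we have $\lambda\to1-t_1$.
Letting $s_0\to0$ in \eqref{eq:s0} proves \eqref{eq:late}.

\subsection{Early times}

Let $\rho^a_t$ and $\rho^\beta_t$ be the densities of $x_t$ when $x_1=a$ and when $x_1\sim\beta$.
Both are continuous on the compact set $\{t\le t_1,\ |x|\le(1-t)r_0\}$, and $\rho^a_t$ is positive there.
On this set, the contribution of $\chi_\Delta$ to the unnormalized posterior of $x_1$ converges weakly to $\rho_t^a(x)\delta_a$, uniformly in $(t,x)$.
Put $E_t(y')=-H_t(a)^{-1}\nabla_m\ell_t(a,y')$.
Uniqueness and nondegeneracy of the minimum at $a$ give, uniformly on this set,
\[
m(t,x)=\varepsilon\,\frac{\rho^\beta_t(x)}{\rho^a_t(x)}\,\E_{x_1\sim\beta}\bigl[E_t(x_1)\mid x_t=x\bigr]+O(\varepsilon^2)+o_{\Delta\to0}(1).
\]
In the coordinate $\zeta=x/(1-t)$, the ODE reads
\[
\dot\zeta=\frac{\log_xm-\log_xa}{(1-t)^2}=\frac{L(x)\,m+O(|m|^2)}{(1-t)^2},\qquad L(x)=\mathrm d(\log_x)_a .
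\]
So $\zeta$ moves at speed $O(\varepsilon)+o(1)$ while $|\zeta|\le r_0$.
It follows that, near the support of $\phi(\cdot/(1-t))$, the law of $\gamma_t$ converges weakly to $\rho^a_t$ as $\Delta\to0$ and then $\varepsilon\to0$.

We integrate $\frac{\mathrm d}{\mathrm dt}\phi(\zeta)$ along $\gamma$ over $[0,t_1]$, take expectations and use \eqref{eq:late}.
After division by $\varepsilon$, the factors $\rho_t^a$ cancel in the limit.
Finally we let $\beta\to\delta_y$, using bounded convergence.
The result is
\begin{equation}\label{eq:flux}
-\int\phi\,\tilde p_0=\int_0^{t_1}\E\Bigl\langle\nabla\phi(\zeta_t),\ \frac{L(x_t)E_t(y)}{(1-t)^2}\Bigr\rangle\dd t,
\end{equation}
where $x_t$ is now the geodesic from $x_0\sim p_0$ to $y$, and $\zeta_t=x_t/(1-t)$.

\subsection{Contradiction at the farthest point}

Suppose $|\zeta_t-x^*|\le r$ with $r$ small.
Then $\dist(x_t,x^*)\le tr_0+Cr$.
On the other hand, $\dist(x_t,y)\le(1-t)R$, so $\dist(x_t,x^*)\ge tR$.
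Hence $t\le Cr$ and $\dist(x_0,x^*)\le Cr$.
The measure $\nu=\int_0^{t_1}\mathbb P(\zeta_t\in\cdot)\dd t$ therefore satisfies $\nu(B(x^*,r))\le Cr^{d+1}$.

Push $r^{-d-1}\nu$ forward by $\zeta\mapsto(\zeta-x^*)/r$.
Along a sequence $r\to0$, these measures converge vaguely to a locally finite measure $\nu_\infty\ge0$ on $\R^d$.
For $\psi\in C_c^\infty(\R^d)$, apply \eqref{eq:flux} to $\phi=\psi((\cdot-x^*)/r)$ and divide by $r^d$.
Only times $t=O(r)$ contribute, so with $b=L(x^*)E_0(y)$ we get
\[
-\tilde p_0(x^*)\int\psi=\int\langle\nabla\psi,b\rangle\dd\nu_\infty .
\]
Take $\psi\ge0$ with $\int\psi=1$, and apply this identity to its translates.
The nonnegative function $s\mapsto\int\psi(z+sb)\dd\nu_\infty(z)$ has the constant derivative $-\tilde p_0(x^*)<0$ on all of $\R$.
This is impossible, and Theorem~\ref{thm:closed} follows.\qed

\section{Proof for a Gaussian base}\label{app:gauss}

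A Bregman divergence is minimized by the mean, and the mean is exact by Section~\ref{sec:prelim}.
We prove the two converses.
Put $s=t/(1-t)$ and $z=x/(1-t)$, and index $T$ and $\ell$ by $s$.
For data $\nu$, the sampler becomes
\begin{equation}\label{eq:z}
z'(s)=T_s(\nu_{s,z}),\qquad\nu_{s,z}(\{y\})\propto\nu(\{y\})\,e^{-|z-sy|^2/2},\qquad z(0)\sim\mathcal N(0,I).
\end{equation}
By \eqref{eq:stable}, this field is bounded and locally Lipschitz in $z$.
Exactness says that $z(s)/s$ converges almost surely, with limit law $\nu$.
Replacing $z$ by $z-sa$ and translating $T$ lets us place any chosen atom $a$ at the origin.

\subsection{The remaining noise is Gaussian}

\begin{lemma}\label{lem:noise}
Let $\nu$ have $n\ge2$ atoms, one of them at $0$, and suppose that $T$ is exact for all data with at most $n+1$ atoms.
On the event $z(s)/s\to0$, the limit $z_\infty=\lim z(s)$ exists.
Conditionally on this event, it is standard Gaussian.
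\end{lemma}

\begin{proof}
Fix a unit vector $e$ and $b\in\R$, and let $p=\mathbb P(\mathcal N(0,1)>b)$ and $L_0=\log\frac p{1-p}$.
Form $\nu^\Delta$ by moving a fraction $p$ of the atom at $0$ to $\Delta e$.
Let $z^\Delta$ be its trajectory from the same initial point as $z$.
As $\Delta\to0$, we have $z^\Delta\to z$ on bounded intervals.

\emph{Trapping.}
Let $r$ be a tenth of the least distance between atoms of $\nu$, and let $0\le\Delta\le r$.
For an atom $y$ of $\nu$, consider the cone $|z-sy|\le rs$.
There, the posterior mass farther than $r$ from $y$ is at most $Ce^{-cs^2}$.
By \eqref{eq:stable},
\[
|T_s-y|\le C\Delta+C(1+s)^Ne^{-cs^2}.
\]
So the cone is forward invariant from some time on, for all small $\Delta$.
If $z/s\to y$, then for every sufficiently large $S$ and all sufficiently small $\Delta$, the trajectory $z^\Delta$ stays in this cone for $s\ge S$.
The case $\Delta=0$, $y=0$ shows that $z_\infty$ exists.

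\emph{Reduction to two atoms.}
In the cone about $0$, the coordinate $\zeta=\langle e,z^\Delta\rangle$ satisfies
\begin{equation}\label{eq:scalar}
\zeta'=g(s,L)+\rho(s),\qquad L=L_0+\Delta s\zeta-\tfrac12\Delta^2s^2,\qquad|\rho(s)|\le C(1+s)^Ne^{-cs^2}.
\end{equation}
Here $g(s,L)$ is $\langle e,T_s\rangle$ evaluated at the measure on $\{0,\Delta e\}$ with log-odds $L$, and $|g|\le C\Delta$.
For data supported on $\{0,\Delta e\}$, the same equation holds with $\rho=0$ and with $L_0$ replaced by the log-odds of those data.
Its solutions cannot cross.
Exactness for such data therefore implies that $L\to+\infty$ or $L\to-\infty$ according as the initial value is above or below the corresponding Gaussian quantile.

\emph{Comparison.}
Suppose $z/s\to0$ and $\langle e,z_\infty\rangle<b-3\delta$ for some $\delta>0$.
Choose $S\ge1$ so large that $\langle e,z(S)\rangle<b-3\delta$ and $s^2|\rho(s)|<\delta$ for $s\ge S$.
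Let $(\bar\zeta,\bar L)$ solve the two-atom equation with data log-odds $L_0-\Delta\delta$ and $\bar\zeta(0)=b-\delta$.
Its quantile exceeds $b$, so $\bar L\to-\infty$.
We have
\[
\bar L-L=\Delta\bigl(s(\bar\zeta-\zeta)-\delta\bigr),
\]
which is positive at $s=S$ when $\Delta$ is small.
At a first zero the two $g$ terms would cancel, and the derivative of $s(\bar\zeta-\zeta)$ would be $\delta/s-s\rho>0$.
This is impossible.
Thus $L\to-\infty$, and $z^\Delta/s$ does not tend to $\Delta e$.
Symmetrically, if $\langle e,z_\infty\rangle>b$ then $L\to+\infty$ for small $\Delta$, and $z^\Delta/s$ does not tend to $0$.

By exactness, $z^\Delta/s$ tends almost surely to an atom of $\nu^\Delta$, and to $\Delta e$ with probability $p\,\nu(\{0\})$.
Letting $\Delta\to0$ along a sequence gives
\[
\mathbb P\bigl(\langle e,z_\infty\rangle>b\mid z/s\to0\bigr)\le p\le\mathbb P\bigl(\langle e,z_\infty\rangle\ge b\mid z/s\to0\bigr).
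\]
As $b$ and $e$ were arbitrary, the Cram\'er--Wold theorem finishes the proof.
\end{proof}

\subsection{Losses: proof of Theorem~\ref{thm:gauss}(a)}

Let $\varphi$ be the standard Gaussian density, and take $\nu=(1-\varepsilon)\delta_0+\varepsilon\delta_y$ with $y\ne0$.
Put $E_s=-H_s(0)^{-1}\nabla_m\ell_s(0,y)$.
The implicit function theorem gives
\[
T_s((1-q)\delta_0+q\delta_y)=qE_s+o(q),
\]
and \eqref{eq:stable} bounds the left side by $C(1+s)^Nq$.
In \eqref{eq:z}, the posterior odds of $y$ are $\frac{\varepsilon}{1-\varepsilon}\,\varphi(z-sy)/\varphi(z)$.
While $z$ is in a fixed ball, its speed is thus at most $\varepsilon$ times an integrable function of $s$.
A trajectory that visits or converges to a point of a given compact set therefore moves by $O(\varepsilon)$ in total.
By dominated convergence,
\[
z_\infty=z(0)+\varepsilon\int_0^\infty E_s\,\frac{\varphi(z(0)-sy)}{\varphi(z(0))}\dd s+o(\varepsilon).
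\]
For $\phi\in C_c^\infty(\R^d)$, Lemma~\ref{lem:noise} gives $\E[\phi(z_\infty);\,z/s\to0]=(1-\varepsilon)\int\phi\varphi$.
The terms of order $\varepsilon$ yield
\[
\dv\int_0^\infty E_s\,\varphi(z-sy)\dd s=\varphi(z).
\]
The constant choice $E_s=y$ satisfies the same equation, since $\langle y,\nabla\varphi(z-sy)\rangle=-\partial_s\varphi(z-sy)$.
Subtracting, we obtain
\[
\varphi*\dv\int_0^\infty(E_s-y)\,\delta_{sy}\dd s=0 .
\]
The distribution being convolved is tempered because $E_s$ grows at most polynomially.
The Fourier transform of $\varphi$ has no zeros, so this distribution vanishes.
The ray $s\mapsto sy$ has an endpoint, and \eqref{eq:arc} gives $E_s=y$ for all $s$.

Undoing the translation, $\nabla_m\ell_t(m,y)=H_t(m)(m-y)$ for all $t,m,y$.
Differentiation in $y$ shows that the columns of the symmetric matrix $H_t$ are gradients.
So $H_t=\nabla^2\Psi_t$ for a strictly convex $\Psi_t$.
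The loss and the Bregman divergence of $\Psi_t$ have the same gradient in $m$, which proves (a).\qed

\subsection{General predictors: proof of Theorem~\ref{thm:gauss}(b)}

Let $\nu$ have at least two atoms.
Let $e$ be a unit vector such that a single atom maximizes $\langle e,\cdot\rangle$, and translate this atom to $0$.
Write $\nu_r\propto\exp(r\langle e,y\rangle)\,\nu$.

For $z\in B(Re,3)$ and large $R$, the posterior mass off $0$ is at most $C\exp(-cRs)$, and so is $|T|$.
A trajectory that starts or ends in $B(Re,2)$ therefore moves by $O(1/R)$ in total.
Substituting $r=Rs$ in \eqref{eq:z} and using dominated convergence, we get, uniformly over these trajectories,
\[
z_\infty=z(0)+\frac bR+o\Bigl(\frac1R\Bigr),\qquad b=\int_0^\infty T(\nu_r)\dd r .
\]
So the set of initial points with $z_\infty\in B(Re,1)$ lies between two balls with centre $Re-b/R$ and radii $1\pm o(1/R)$.
Its Gaussian measure, divided by that of $B(Re,1)$, tends to $\exp\langle e,b\rangle$ as $R\to\infty$.
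By Lemma~\ref{lem:noise} this ratio equals $\nu(\{0\})$.
Applying the resulting identity to $\nu_r$ in place of $\nu$ gives
\[
\int_r^\infty\langle e,T(\nu_{r'})\rangle\dd r'=\log\nu_r(\{0\}).
\]
Differentiation at $r=0$ yields $\langle e,T(\nu)\rangle=\langle e,\int y\dd\nu\rangle$.
This identity is unaffected by the translation and holds for almost every $e$, so $T(\nu)$ is the mean of $\nu$.
The case of one atom is part of \eqref{eq:stable}.\qed

\end{document}
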